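# On Estimating the One-Sided Second Moment of a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical sampling technique (HSS) that Ganguly and Cormode used to estimate $F_p$ is defined for sums over the *positive* frequencies of a stream. We ask what this restriction costs when frequencies can have either sign. For fixed $p<2$ it costs only a constant factor in the number of linear measurements. The case $p=2$ is different. For polynomially bounded streams of insertions and deletions over $n$ items, and for $n^{-1/3}\le\epsilon\le0.49$, we show that estimating $F_2^+=\sum_{i:f_i>0}f_i^2$ to within $\pm\epsilon F_2$ in one pass takes
$$\Theta(\epsilon^{-2}\log^2n\,\log\log n)$$
bits. The bounds that follow from earlier work are $\Omega(\epsilon^{-2}\log n)$ and $O(\epsilon^{-2}\log^3n)$.

For $\epsilon$ in this range and below a constant depending on $\psi$, the lower bound extends to $\sum_i\psi(f_i)$ for every fixed locally Lipschitz $\psi:\mathbb R^d\to\mathbb R$ that is positively homogeneous of degree two and is not a quadratic form. We match it when $\nabla\psi$ is Lipschitz or $\epsilon\ge1/\mathrm{polylog}\,n$. The algorithm is a form of HSS with no frequent items structures.

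## 1 Introduction

Monitoring applications often compare two periods of activity. One inserts today's traffic, deletes yesterday's, and uses the second moment of the difference as a measure of change. Once a large change has been detected, the next question is its direction: how much of it comes from items that grew, and how much from items that shrank?

A stream is a sequence of updates $(i,v)$, where $i\in[n]$ and $v$ is an integer of either sign. The frequency $f_i$ is the sum of the updates to item $i$, and may be negative. The *size* of the stream is the sum of $1+|v|$ over its updates. We consider streams of size at most $n^c$, for a fixed $c\ge13$. Algorithms make one pass and must succeed with probability $3/4$. We write
$$F_p=\sum_i|f_i|^p,\qquad F_p^+=\sum_{i:f_i>0}f_i^p .$$

In this paper, we study the estimation of $F_2^+$ to within $\pm\epsilon F_2$. Relative error cannot be achieved in sublinear space. If we delete each member of a set and then insert $i$, then $F_2^+$ vanishes exactly when $i$ belongs to the set.

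### 1.1 Review

Alon, Matias and Szegedy [1] estimate $F_2$ from $O(\epsilon^{-2})$ linear measurements, and Indyk [10] does the same for fixed $p<2$ using stable distributions. Kane, Nelson and Woodruff [15] show that the space complexity is $\Theta(\epsilon^{-2}\log n)$ bits in our range of parameters.

*Hierarchical sampling.* HSS [3], which follows Indyk and Woodruff [11], samples the items at $O(\log n)$ geometrically decreasing rates. Ganguly and Cormode [7] use it to estimate $F_p$, for $0<p<2$, with fast updates and space $\epsilon^{-2-p}\,\mathrm{polylog}\,n$. Fast updates were later obtained in optimal space, without a hierarchy [14]. Hierarchical sampling remains the main tool for general sums $\sum_i\psi(|f_i|)$. Zero-one laws [5, 4] determine, for nearly all $\psi$, whether small space suffices, but they do not determine the logarithmic factors. Wang [21] gives a single sketch of $O(\epsilon^{-2}\log^2n)$ bits that handles a large class of symmetric functions, including all moments with $p\le2$. See also Pettie and Wang [20].

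*Skewed stable sketches.* For fixed $p<2$, one-sided moments need no hierarchy. We have $F_1^+=(F_1+\sum_if_i)/2$. For $p\ne1$, let $Y=\sum_if_is_i$ with totally skewed $p$-stable coefficients $s_i$, as in Li [16]. For $\theta>0$,
$$\mathsf E\,e^{\mathrm i\theta Y}=\exp\!\Big(-\theta^pF_p+\mathrm i\,\theta^p\tan\tfrac{\pi p}{2}\,(2F_p^+-F_p)\Big).$$
Take $\theta^p$ to be a small constant multiple of $1/F_p$. The empirical characteristic function of $O_p(\epsilon^{-2})$ copies of $Y$ then determines $F_p^+$ to within $\pm\epsilon F_p$.

*Limitations at $p=2$.* The tangent vanishes at $p=2$, because there is no skewed Gaussian. The best method that we know from the literature draws $O(\epsilon^{-2})$ perfect $L_2$ samples [12] and reads their signs, at a cost of $O(\epsilon^{-2}\log^3n)$ bits. The best lower bound that we know is the $\Omega(\epsilon^{-2}\log n)$ inherited from $F_2$.

*Contributions.* We improve both bounds until they meet. For $n^{-1/3}\le\epsilon\le0.49$, estimating $F_2^+$ to within $\pm\epsilon F_2$ takes $\Theta(\epsilon^{-2}\log^2n\log\log n)$ bits. For real input vectors, it takes $\Theta(\epsilon^{-2}\log n\log\log n)$ linear measurements. The direction of a change is therefore more expensive than its size by a factor of $\log n\log\log n$. The bit lower bound applies to all one-pass algorithms, and the upper bound counts the random bits.

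Theorems 5 and 9 prove this for a class of functions of quadratic growth, defined in Section 2. Two further cases concern ordinary relative error, with $\epsilon$ below a constant that depends on the function.

- For the symmetric, increasing function $\psi(x)=x^2(2+\sin\ln|x|)$ and $\epsilon\ge n^{-1/3}$, the same tight bounds hold. Thus no sketch of $O(\epsilon^{-2}\log^2n)$ bits, the size achieved in [21], can handle every function that is tractable in polylogarithmic space.
- Let the frequencies lie in $\mathbb Z^d$, fix a norm on $\mathbb R^d$, and let $\epsilon\ge1/\mathrm{polylog}\,n$. Then $\sum_i\|f_i\|^2$ takes $O(\epsilon^{-2}\log n)$ bits if the norm comes from an inner product, and $\Theta(\epsilon^{-2}\log^2n\log\log n)$ bits otherwise.

*Organization.* Section 2 recalls HSS and defines the class of functions. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 concludes. The appendices reduce streaming algorithms to linear sketches and bound the number of random bits.

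## 2 Review of HSS and the class of metrics

HSS estimates $\sum_{i:f_i>0}\psi(f_i)$ as follows. Level $l$ retains each item with probability $2^{-l}$ and passes the retained items to a frequent items structure. Thresholds $T_0>T_1>\cdots$ divide the frequencies into groups. An item of group $l$ that is recovered at level $l$, with estimated frequency $\hat f_i$, contributes $2^l\psi(\hat f_i)$ to the estimate.

We absorb the sign condition into $\psi$, and we allow updates in $\mathbb Z^d$ for a fixed $d$. With $|\cdot|$ denoting the Euclidean norm, put
$$\Psi=\sum_i\psi(f_i),\qquad F_2=\sum_i|f_i|^2 .$$
We call $\psi:\mathbb R^d\to\mathbb R$

- *tame* if $\psi(0)=0$ and $|\psi(x)-\psi(y)|\le C(|x|+|y|)\,|x-y|$ for all $x,y$;
- *smooth* if it is tame and has a Lipschitz gradient;
- *self-similar* if there is a $b>1$ with $\psi(bx)=b^2\psi(x)$ for all $x$.

The functions $\max(x,0)^2$ and $x^2(2+\sin\ln|x|)$ are smooth and self-similar. Every locally Lipschitz function that is positively homogeneous of degree two, such as a squared norm, is tame and self-similar. If $\psi$ is a quadratic form, then diagonalizing it and applying [1] estimates $\Psi$ to within $\pm\epsilon F_2$ in $O(\epsilon^{-2}\log n)$ bits.

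Throughout, $n$ is sufficiently large. The letter $C$ and all implied constants depend only on fixed data such as $\psi$, $d$ and $c$. Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals $0$ for $|x|\le2$ and $1$ for $|x|\ge3$.

**Lemma 1.** *Let $\psi$ be tame.*

1. *For all $x,y$, we have $|\psi(x+y)-\psi(x)-\psi(y)|\le C|x||y|$.*
2. *The function $\psi(x)\chi(x/T)$ is tame, and it is smooth if $\psi$ is. The constants do not depend on $T>0$.*

*Proof.* For part 1, assume $|y|\le|x|$. Both $|\psi(x+y)-\psi(x)|$ and $|\psi(y)|$ are at most $C|x||y|$.

For part 2, tameness says that $\psi(0)=0$ and that $\psi$ is locally Lipschitz with $|\nabla\psi(x)|\le C|x|$ almost everywhere. On the shell $2T\le|x|\le3T$ we have $\psi=O(T^2)$ and $\nabla\psi=O(T)$. The first and second derivatives of $\chi(x/T)$ are $O(T^{-1})$ and $O(T^{-2})$ on the shell and vanish elsewhere. Now apply the product rule. □

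## 3 Estimating $F_2^+$ and other tame metrics

A direct application of HSS loses space in two places. Recovering the identities of frequent items costs a factor of $\log n$ at every level. Keeping the thresholds a factor of $1/\epsilon$ above the noise costs a factor of $\epsilon^{-2}$. We avoid the first loss by applying $\psi$ to the counters themselves. We avoid the second by estimating the bias caused by collisions and subtracting it.

We use Poisson sampling, as in [21, 20]. The correction is a telescoping sum in the style of multilevel Monte Carlo [8]. Woodruff, Xie and Zhou [22] use such a sum, over the accuracies of a subroutine, for norm estimation.

*Data structure.* Let $\psi$ be tame, $n^{-1/3}\le\epsilon\le1/2$ and $L=\lceil4\log_2n\rceil$. There are two cases.

- (A) If $\psi$ is smooth and $\epsilon\le1/L$, set $K=16d\ln(L+1)$.
- (B) Otherwise, set $K=16d\ln((L+1)/\epsilon)$.

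For smooth $\psi$, we have $K=O(\log\log n)$ in both cases. Let $k=\lceil C_1K/\epsilon^2\rceil$, where $C_1$ is a large constant.

For $0\le l\le L$ and $j\in[k]$, we keep the counter $\sum_iN_{l,j,i}f_i$. The $N_{l,j,i}$ are independent Poisson variables of mean $2^{-l}$. We also keep $\sum_if_i$, so that we can compute
$$Y_{l,j}=\sum_i(N_{l,j,i}-2^{-l})f_i .$$
An independent sketch [1] with $O(1)$ counters gives a number $F\in[F_2,2F_2]$ with probability $0.99$. We condition on such a value of $F$. If $F=0$, we return $0$.

Let $Y_l,Y_l'$ denote independent copies of $Y_{l,1}$, and put $\sigma_l^2=2^{-l}F$. Then $\mathsf EY_l=0$ and $\mathsf E|Y_l|^2\le\sigma_l^2$. Moreover, $Y_l+Y_l'$ has the same law as $Y_{l-1}$.

*Estimator.* Set $T_l=\sqrt K\sigma_l$ and $\psi_l(x)=\psi(x)\chi(x/T_l)$. Let $g_0=\psi_0$, and for $l\ge1$ let
$$g_l=\psi_l-\psi_{l-1},\qquad D_l(x,y)=\psi_{l-1}(x)+\psi_{l-1}(y)-\psi_{l-1}(x+y).$$
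For a symmetric function $h$, let $U_l[h]$ be the average of $h(Y_{l,j},Y_{l,j'})$ over all pairs $j<j'$. We return
$$\hat\Psi=\sum_{l=0}^L\frac{2^l}{k}\sum_{j=1}^kg_l(Y_{l,j})+\sum_{l=1}^L2^{l-1}U_l[D_l].\tag{1}$$
The first sum is the HSS estimator with smoothed group boundaries. The second is the correction for collisions. For $l\ge1$, Lemma 1 and the definition of $\chi$ give
$$|g_l(x)|\le CT_l^2\,\mathbf 1\{|x|>T_l\},\qquad|D_l(x,y)|\le C|x||y|\,\mathbf 1\{\max(|x|,|y|)>T_l\}.\tag{2}$$

*Analysis.* We begin with the bias.

**Lemma 2.** $|\mathsf E\hat\Psi-\Psi|\le CF/n$.

*Proof.* Since $Y_l+Y_l'$ has the law of $Y_{l-1}$,
$$2^l\,\mathsf Eg_l(Y_l)+2^{l-1}\,\mathsf ED_l(Y_l,Y_l')=2^l\,\mathsf E\psi_l(Y_l)-2^{l-1}\,\mathsf E\psi_{l-1}(Y_{l-1}).$$
Hence $\mathsf E\hat\Psi=t^{-1}\mathsf E\psi_L(Y_L)$, where $t=2^{-L}\le n^{-4}$. Let $M=\sum_iN_{L,1,i}$, which is Poisson with mean $nt$. Let $v=t\sum_if_i$, so that $|v|\le t\sqrt{nF}\le T_L$. We split the expectation according to $M$.

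If $M=0$, then $Y_L=-v$ and $\psi_L(Y_L)=0$.

With probability $te^{-nt}$, we have $M=1$ and the sampled item is $i$. Then $Y_L=f_i-v$, and $|\psi_L(f_i-v)-\psi(f_i)|\le C(T_L^2+T_L|f_i|)$. Since $nT_L^2=nKtF\le F/n^2$, these events together contribute
$$e^{-nt}\Psi+O\big(nT_L^2+T_L\sqrt{nF}\big)=\Psi+O(F/n).$$

Finally, $|Y_L|\le(M+1)\sqrt F$. So the event $M\ge2$ contributes at most $CFt^{-1}\mathsf E[M^2;M\ge2]\le CFn^2t$ in absolute value. □

The next lemma says that large counters are rare even when all levels are counted together. This is what keeps a factor of $L$ out of the variance.

**Lemma 3.** *For every $\kappa\ge16d\ln(L+1)$,*
$$\sum_{l=0}^L\Pr\{|Y_l|^2>\kappa\sigma_l^2\}\le C/\kappa .$$

*Proof.* Put $\theta_l^2=\kappa\sigma_l^2/d$. By a union bound, it suffices to consider the event that one fixed coordinate of $Y_l$ exceeds $\theta_l$ in absolute value. Let $x_i$ be that coordinate of $f_i$. Call $i$ *large* at level $l$ if $|x_i|>\theta_l$.

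Each large item is sampled with probability at most $2^{-l}$. If none is sampled, their total contribution to the coordinate has absolute value at most
$$2^{-l}\sum_{i\text{ large}}|x_i|\le\sigma_l^2/\theta_l\le\theta_l/4 .$$

Let $X$ be the contribution of the other items. Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $[-\frac34,\frac34]$. Following Lindeberg, replace the summands of $X$ one at a time by centered Gaussians of the same variance, and call the resulting sum $G$. The $i$th summand and its replacement both have third absolute moment at most $2\cdot2^{-l}|x_i|^3$. Taylor's formula gives
$$\Pr\{|X|>\tfrac34\theta_l\}\le\mathsf E\varphi(X/\theta_l)\le\mathsf E\varphi(G/\theta_l)+C2^{-l}\sum_{i\text{ not large}}|x_i|^3/\theta_l^3 .$$
As $G$ has variance at most $\sigma_l^2$, we have $\mathsf E\varphi(G/\theta_l)\le2e^{-\kappa/(8d)}$. Substituting $2^{-l}=d\theta_l^2/(\kappa F)$, the probability at level $l$ is at most
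$$2e^{-\kappa/(8d)}+\frac{C}{\kappa F}\sum_i\theta_l^2\min(1,|x_i|/\theta_l)^3 .$$
The $\theta_l$ form a geometric sequence, so $\sum_l\theta_l^2\min(1,|x|/\theta_l)^3\le Cx^2$. Also $(L+1)e^{-\kappa/(8d)}\le e^{-\kappa/(16d)}\le16d/\kappa$. Summing over $l$ proves the lemma. □

**Lemma 4.** *If $C_1$ is large enough, then $|\hat\Psi-\mathsf E\hat\Psi|\le\epsilon F/4$ with probability at least $0.9$.*

*Proof.* Let $p_l=\Pr\{|Y_l|>T_l\}$. By Lemma 3, $\sum_lp_l\le C/K$. Each coordinate of $Y_0$ has fourth moment $3(\sum_ix_i^2)^2+\sum_ix_i^4\le4F^2$, so $\mathsf Eg_0(Y_0)^2\le CF^2$. By (2), the first sum in (1) has variance at most
$$\frac Ck\Big(F^2+\sum_{l\ge1}4^lT_l^4p_l\Big)\le\frac{CKF^2}{k}\le\frac{C\epsilon^2F^2}{C_1}.\tag{3}$$
For the second sum, counting the pairs of pairs that share one or two indices gives
$$\mathsf{Var}\,U_l[h]\le\frac4k\,\mathsf E\Big[\big(\mathsf E[h(Y_l,Y_l')\mid Y_l]\big)^2\Big]+\frac4{k^2}\,\mathsf Eh(Y_l,Y_l')^2\le\frac8k\,\mathsf Eh(Y_l,Y_l')^2.\tag{4}$$

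*Case (A).* Put $u(x)=\mathsf ED_l(x,Y_l')$. Since $\mathsf EY_l'=0$ and $\nabla\psi_{l-1}$ is Lipschitz, $|u(x)|\le C\sigma_l^2$ for all $x$. For $|x|\le T_l$, (2) and the Cauchy–Schwarz inequality give $|u(x)|\le C|x|\sigma_l\sqrt{p_l}$. Thus $\mathsf Eu(Y_l)^2\le C\sigma_l^4p_l$. Also $\mathsf ED_l^2\le C\sigma_l^4$ by (2). By the first inequality in (4), and since $\epsilon\le1/L$, the second sum in (1) has variance at most
$$CF^2\Big(\frac1k\sum_lp_l+\frac L{k^2}\Big)\le\frac{C\epsilon^2F^2}{C_1}.$$

*Case (B).* Let $J=\lceil2\log_2(L/\epsilon)\rceil=O(K)$. Write $D_l=D_l'+D_l''$, where $D_l'=D_l\cdot\mathbf 1\{\max(|x|,|y|)\le2^JT_l\}$. By (2),
$$\mathsf E|D_l''|\le C\sigma_l\,\mathsf E\big[|Y_l|;\,|Y_l|>2^JT_l\big]\le C2^{-J}\sigma_l^2 .$$
So the total contribution of the $D_l''$ to $\hat\Psi-\mathsf E\hat\Psi$ has expected absolute value at most $CL2^{-J}F=o(\epsilon F)$. For the $D_l'$, (2) gives
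$$\mathsf E(D_l')^2\le C\sigma_l^2\,\mathsf E\big[|Y_l|^2;\,T_l<|Y_l|\le2^JT_l\big]\le C\sigma_l^4\sum_{r=0}^{J-1}4^rK\Pr\{|Y_l|^2>4^rK\sigma_l^2\}.$$
Applying Lemma 3 with each $\kappa=4^rK$, we get $\sum_l4^l\,\mathsf E(D_l')^2\le CJF^2$. By (4), the contribution of the $D_l'$ has variance at most $CJF^2/k\le C\epsilon^2F^2/C_1$.

In both cases, the lemma now follows from (3) and the inequalities of Chebyshev and Markov. □

Lemmas 2 and 4 bound the error by $\epsilon F/2\le\epsilon F_2$. Appendix B shows that $O(\log n)$ bits per counter and $O(\log^2n)$ random bits suffice. This proves the following theorem.

**Theorem 5.** *Let $\psi$ be tame and $n^{-1/3}\le\epsilon\le1/2$. A randomized linear sketch with*
$$m=O\Big(\epsilon^{-2}\log n\,\log\frac{\log n}{\epsilon}\Big)$$
*measurements estimates $\Psi$ to within $\pm\epsilon F_2$ with probability $3/4$, for each real input. If $\psi$ is smooth, then $m=O(\epsilon^{-2}\log n\log\log n)$ suffices. On streams of size at most $n^c$, the sketch can be maintained in $O(m\log n)$ bits, including its random bits.* □

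*Remarks.* 1. The counters depend on $\psi$ only through $k$. Given bounds on its constants, $\psi$ can be chosen after the stream has been read. As in [4], we assume that $\psi$ can be evaluated at query time.

2. We have not optimized the update time. An update may visit every counter.

## 4 A matching lower bound

In this section, $\psi$ is tame, self-similar with ratio $b$, and not a quadratic form. The hard input is Gaussian noise plus spikes at $\Theta(\log n)$ scales. We perturb the spike rates so that $\Psi$ changes while the mean and covariance stay fixed. A sketch then learns little except from spikes that stand well above the noise in its image, and there are few of these.

Gaussian inputs with spikes, analysed through the $\chi^2$ divergence, are used for $F_p$ with $p>2$ in [2]. A sum over scales also underlies the bound of Braverman and Zamir [6] for $F_2$ in insertion-only streams.

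**Lemma 6.** *There are a finite set $A$ in the unit ball of $\mathbb R^d$ and nonzero reals $(\alpha_a)_{a\in A}$ such that*
$$\sum_a\alpha_a\,a=0,\qquad\sum_a\alpha_a\,a\otimes a=0,\qquad\eta:=\sum_a\alpha_a\psi(a)>0.\tag{5}$$

*Proof.* A self-similar polynomial is a quadratic form. Hence $\psi$ and the monomials of degrees one and two are linearly independent functions. Their vectors of values at the points of $\mathbb R^d$ therefore span the whole coordinate space. So some finite combination of point evaluations is $1$ on $\psi$ and $0$ on these monomials. Divide the points by a large power of $b$. □

*The input distribution.* Let $\Lambda=\lfloor\frac1{10}\log_bn\rfloor$ and $q_l=b^{-2l}/\Lambda$. For $-1<s<1$, let $\mu_s$ be the law of $Z=(Z_1,\dots,Z_n)$, where
$$Z_i=G_i+\sum_{l=1}^{\Lambda}\sum_{a\in A}N_{i,l,a}\,b^la .$$
Here $G_i$ is standard Gaussian in $\mathbb R^d$, and $N_{i,l,a}$ is Poisson with mean $\lambda_{l,a}=q_l(|\alpha_a|+s\alpha_a)$. All these variables are independent. We use the following identities for a Poisson variable $N$ of mean $\lambda$ and a function $h$ of polynomial growth:
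$$\frac{\partial}{\partial\lambda}\mathsf Eh(N)=\mathsf E[h(N+1)-h(N)]=\mathsf E\Big[h(N)\frac{N-\lambda}{\lambda}\Big].\tag{6}$$

**Lemma 7.** *Uniformly in $s$, we have $\frac{\partial}{\partial s}\mathsf E\psi(Z_1)=\eta+O(1/\Lambda)$ and*
$$\mathsf E\psi(Z_1)=\mathsf E\psi(G_1)+\sum_a(|\alpha_a|+s\alpha_a)\psi(a)+O(1/\Lambda).\tag{7}$$
*With probability $1-o(1)$, we have $\Psi(Z)=n\,\mathsf E\psi(Z_1)+O(n^{0.65})$. This last statement and (7) also hold with $|x|^2$ in place of $\psi(x)$.*

*Proof.* Each coordinate of $Z_1$ has bounded mean and variance. Its fourth cumulant is $O(\sum_lq_lb^{4l})=O(n^{1/5})$. Thus $\mathsf{Var}\,\Psi(Z)=O(n^{6/5})$, and Chebyshev's inequality gives the concentration.

By (6), Lemma 1 and self-similarity, the derivative of $\mathsf E\psi(Z_1)$ with respect to $\lambda_{l,a}$ is
$$\mathsf E[\psi(Z_1+b^la)-\psi(Z_1)]=b^{2l}\psi(a)+O(b^l).$$
This remains true if the rates are decreased. Note that $\sum_lq_lb^{2l}=1$ and $\sum_lq_lb^l=O(1/\Lambda)$. The chain rule gives the derivative in $s$. Raising all rates linearly from zero to their values gives (7). The same proof applies to $|x|^2$, which is tame and self-similar. □

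*Analysis.* The next lemma is the main step.

**Lemma 8.** *Let $V$ be an $m\times nd$ matrix with orthonormal rows, and let $P_s$ be the density of $VZ$ for $Z\sim\mu_s$. Then*
$$\Big\|\frac{\partial P_s}{\partial s}\Big\|_1\le C\sqrt{\frac{m}{(1-|s|)\,\Lambda\ln\Lambda}} .$$

*Proof.* Let $V_i$ be the $m\times d$ block of item $i$, and let $\tau_i$ be its squared Frobenius norm. Then $\sum_i\tau_i=m$. Items with $\tau_i=0$ can be ignored. Put $v_{i,l,a}=b^lV_ia$ and $W=\sum N_{i,l,a}v_{i,l,a}$. If $\gamma$ is the standard Gaussian density on $\mathbb R^m$, then $P_s(y)=\mathsf E\gamma(y-W)$. By (6),
$$\frac{\partial P_s(y)}{\partial s}=\sum_{i,l,a}q_l\alpha_a\,\mathsf E\big[\gamma(y-W-v_{i,l,a})-\gamma(y-W)\big].\tag{8}$$
Let $H=\frac12\ln\Lambda$. Call the pair $(i,l)$ *loud* if $b^{2l}\tau_i>H$, and *quiet* otherwise. We bound the two parts of (8) separately.

*Loud pairs.* By the second identity in (6), their part of (8) equals $\mathsf E[\gamma(y-W)X]$, where
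$$X=\sum_{(i,l)\text{ loud}}\sum_aq_l\alpha_a\frac{N_{i,l,a}-\lambda_{l,a}}{\lambda_{l,a}} .$$
Its $L^1$ norm in $y$ is at most $\mathsf E|X|$. The summands of $X$ are independent and centered. For each $i$, the loud values of $q_l$ form a decreasing geometric sequence whose terms are below $\tau_i/(\Lambda H)$. Hence
$$(\mathsf E|X|)^2\le\mathsf EX^2\le\frac{C}{1-|s|}\sum_{(i,l)\text{ loud}}q_l\le\frac{Cm}{(1-|s|)\Lambda H}.\tag{9}$$

*Quiet pairs.* Their part of (8) equals $\mathsf Eh(y-W)$, where
$$h(y)=\sum_{(i,l)\text{ quiet}}\sum_aq_l\alpha_a\big(\gamma(y-v_{i,l,a})-\gamma(y)\big).$$
Its $L^1$ norm is at most $\|h\|_1$. We use the identity $\int\gamma(y-v)\gamma(y-v')\gamma(y)^{-1}dy=e^{\langle v,v'\rangle}$. Applying Cauchy–Schwarz and expanding the exponential gives
$$\|h\|_1^2\le\int\frac{h^2}{\gamma}=\sum_{r\ge1}\frac{|M_r|^2}{r!},$$
where
$$M_r=\sum_a\alpha_a\sum_ic_{i,r}(V_ia)^{\otimes r},\qquad c_{i,r}=\sum_{l:\,(i,l)\text{ quiet}}q_lb^{lr}.$$
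By (5), $M_1=M_2=0$. For $r\ge3$, summing a geometric series gives
$$c_{i,r}\le\frac{b}{(b-1)\Lambda}\Big(\frac H{\tau_i}\Big)^{(r-2)/2}.$$

Let $a^{(i)}\in\mathbb R^{nd}$ have $a$ in block $i$ and zeros elsewhere. The tensor $\sum_ic_{i,r}(V_ia)^{\otimes r}$ is the image of $\sum_ic_{i,r}\,a^{(i)}\otimes(V_ia)^{\otimes(r-1)}$ under the contraction $V\otimes I$. The terms of the latter sum are orthogonal. Also $|a|\le1$ and $|V_ia|^2\le\tau_i$. Therefore
$$|M_r|^2\le C\sum_ic_{i,r}^2\tau_i^{r-1}\le Cm\Lambda^{-2}H^{r-2},$$
with $C$ independent of $r$. It follows that $\|h\|_1^2\le Cm\Lambda^{-2}e^H=Cm\Lambda^{-3/2}$. Together with (9), this proves the lemma. □

We now combine these lemmas with the reduction in Appendix A.

**Theorem 9.** *Let $\psi$ be tame, self-similar and not a quadratic form. There is an $\epsilon_0>0$ such that, for $n^{-1/3}\le\epsilon\le\epsilon_0$, estimating $\Psi$ to within $\pm\epsilon F_2$ with probability $3/4$ requires*

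1. *$\Omega(\epsilon^{-2}\log n\log\log n)$ measurements, for any randomized linear sketch of real vectors;*
2. *$\Omega(\epsilon^{-2}\log^2n\log\log n)$ bits, for any one-pass algorithm on streams of size at most $n^{13}$, even if its random bits are free.*

*For $\Psi=F_2^+$, one may take $\epsilon_0$ to be any constant below $1/2$.*

*Proof.* By Lemma 7, there is a constant $C_2$ such that $F_2(Z)\le C_2n$ with probability $1-o(1)$, for every $s$. Set $s_0=0$ and $s_1=8C_2\epsilon/\eta$. Choose $\epsilon_0$ so that $s_1\le1/2$.

The means of $\Psi(Z)$ under $\mu_{s_0}$ and $\mu_{s_1}$ differ by at least $7C_2\epsilon n$, and $n^{0.65}=o(\epsilon n)$. So, outside an event of probability $o(1)$, any estimate of $\Psi(Z)$ with error at most $\epsilon F_2(Z)+o(1)$ identifies the distribution when compared with the midpoint of the two means.

For part 1, fix the randomness of the sketch by averaging, and let the rows of $V$ be an orthonormal basis of its row space. The two laws of $VZ$ then have total variation distance at least $1/2-o(1)$. By Lemma 8, this distance is at most $Cs_1\sqrt{m/(\Lambda\ln\Lambda)}$. Hence $m=\Omega(\epsilon^{-2}\Lambda\ln\Lambda)$.

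For part 2, suppose that the algorithm uses $S$ bits. Let $u$ be a power of $b$ in $[n^5,n^{5.5}]$. Suppose that $|f/u-Z|\le1/n$ and $F_2(Z)\le C_2n$. By self-similarity, tameness and Cauchy–Schwarz,
$$u^{-2}\Psi(f)=\Psi(Z)+o(1),\qquad u^{-2}F_2(f)=F_2(Z)+o(1).$$
Dividing the output by $u^2$ and comparing it with the midpoint therefore gives an algorithm that satisfies the hypothesis of Lemma 10. That lemma supplies a matrix $V$ with $m=O(S/\log n)$ rows and total variation distance at least $1/2-o(1)$. As before, $m=\Omega(\epsilon^{-2}\Lambda\ln\Lambda)$, which proves part 2.

For the last statement, it remains to treat a fixed $\epsilon<1/2$. Take $b=2$, a large constant $B$, and
$$A=\{\pm1,\pm1/B\},\qquad\alpha_{\pm1}=\pm B,\qquad\alpha_{\pm1/B}=\mp B^2 .$$
These satisfy (5) with $\eta=B-1$. By Lemma 7, with probability $1-o(1)$,
$$F_2/n=2B+3+o(1),\qquad F_2^+/n=B+\tfrac32+s(B-1)+o(1).$$
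Take $s_1=-s_0=1-1/B$. If $B$ is large enough, the gap $2(B-1)^2/B$ between the two values of $F_2^+/n$ exceeds $2\epsilon(2B+3)$. So an estimate again identifies the distribution. Lemma 8 bounds the total variation distance by $O_B(\sqrt{m/(\Lambda\ln\Lambda)})$, and both parts follow as above. □

*Remark.* The factor $\log\log n$ has the same source in both bounds. With $\Theta(\log n)$ scales in play, a spike must stand about $\sqrt{\log\log n}$ standard deviations above the noise before it can be told apart from a Gaussian fluctuation. This is the role of $K$ in Lemma 3 and of $H$ in Lemma 8. A similar logarithm occurs in the Fisher information of stable laws close to the normal law [18].

## 5 Conclusions

For polynomially bounded streams and $n^{-1/3}\le\epsilon\le0.49$, estimating the positive part of the second moment to within $\pm\epsilon F_2$ takes $\Theta(\epsilon^{-2}\log^2n\log\log n)$ bits. The optimum is attained by a sampling hierarchy with $\Theta(\log n)$ levels of $\Theta(\epsilon^{-2}\log\log n)$ plain counters. For the frequency moments with $0<p\le2$, the extra space used by a hierarchy can be avoided. For $F_2^+$, no one-pass algorithm can avoid it.

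For tame functions that are not smooth, our upper bound has $\log(\epsilon^{-1}\log n)$ where the lower bound has $\log\log n$. We leave this gap open. We also leave open whether the optimal space is compatible with the polylogarithmic update time of [7].

## A From streaming algorithms to linear sketches

Li, Nguyen and Woodruff [17] reduce general algorithms to linear sketches on very long streams. The Fourier approach below comes from Hosseini, Lovett and Yaroslavtsev [9]. Jiang, Liu and Yu [13] developed it for integer streams of polynomial length, including the saving of a logarithm in the dimension. We claim no novelty for the method, and prove the form that we need.

**Lemma 10.** *Let $\nu_0,\nu_1$ be distributions on $\mathbb R^{nd}$ under which $|Z|\le n$ with probability $1-o(1)$. Let $n^5\le u\le n^{5.5}$. Suppose that a one-pass algorithm with $S\ge1$ bits has the following property for each $\beta\in\{0,1\}$. With probability $1-o(1)$ over $Z\sim\nu_\beta$, it outputs $\beta$ with probability at least $3/4$ on every stream of size at most $n^{13}$ whose frequency vector satisfies $|f/u-Z|\le1/n$.*

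*Then there is a matrix $V$ with $O(S/\log n)$ orthonormal rows such that the laws of $VZ$ under $\nu_0$ and $\nu_1$ have total variation distance at least $1/2-o(1)$.*

*Proof.* Put $N=n^3$ and $R=n^7$. Draw a uniform bit $\beta$ and $Z\sim\nu_\beta$. Independently, draw $X_1,\dots,X_N\sim\mathcal N(0,R^2I)$ and $G\sim\mathcal N(0,I)$ in $\mathbb R^{nd}$. Set
$$Q=G-\sum_{j\le N}X_j,\qquad X_{N+1}=uZ+Q .$$
Round each of $X_1,\dots,X_{N+1}$ to an integer vector, and feed these to the algorithm as $N+1$ blocks of $n$ updates. With probability $1-o(1)$, the stream has size $O(n^{12})$ and $|f-uZ|=O(n^{3.5})$. Extend the algorithm arbitrarily to oversized streams. Fix its random bits so that it outputs $\beta$ with probability at least $3/4-o(1)$.

*Fixing the memory states.* Let $\omega$ be the sequence of states after each of the first $N$ blocks. The values of $\omega$ with probability below $2^{-N(S+1)}$ have total probability at most $2^{-N}$. Since $\mathsf E|Q|=O(n^9)$, the values with $\mathsf E[|Q|\mid\omega]>n^{10}$ have total probability $O(1/n)$. Fix a value $\omega$ of neither kind for which the conditional success probability is at least $3/4-o(1)$.

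The event defining $\omega$ is a product set in $(X_1,\dots,X_N)$. So these vectors remain independent after conditioning, and $(\beta,Z,G)$ is unaffected. Let $\phi_j$ be the conditional characteristic function of $X_j$, and let $\rho$ be the conditional density of $Q$. The output is now a function of $uZ+Q$. Hence the two conditional laws of $uZ+Q$ have total variation distance at least $1/2-o(1)$.

*The subspace.* Let $\Xi=\{\xi:\prod_j|\phi_j(\xi)|\ge e^{-n^2}\}$. Choose $\xi_1,\xi_2,\ldots\in\Xi$, each at distance more than $1/R$ from the span of its predecessors, for as long as this is possible. Let $m$ be their number and $E$ their span. Every point of $\Xi$ is within $1/R$ of $E$. Define
$$\Gamma=\sum_{j=1}^N\sum_{r=1}^m\Big(1-\cos\big(\langle\xi_r,X_j\rangle-\arg\phi_j(\xi_r)\big)\Big).$$
Since $1-x\le-\ln x$, we have $\mathsf E[\Gamma\mid\omega]=\sum_{j,r}(1-|\phi_j(\xi_r)|)\le mn^2$.

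Now drop the conditioning on $\omega$. Given the inner products of $X_j$ with $\xi_1,\dots,\xi_{r-1}$, the variable $\langle\xi_r,X_j\rangle$ is Gaussian with standard deviation above $1$. Its density modulo $2\pi$ is therefore at most $1$. Also $\int_{-\pi}^{\pi}e^{-n(1-\cos t)}dt\le4/\sqrt n$. Successive conditioning and Jensen's inequality give
$$(4/\sqrt n)^{mN}\ge\mathsf Ee^{-n\Gamma}\ge\Pr\{\omega\}\,e^{-n\mathsf E[\Gamma\mid\omega]}\ge2^{-N(S+1)}e^{-mN}.$$
Thus $(\sqrt n/(4e))^m\le2^{S+1}$, and so $m=O(S/\log n)$.

*Shifts orthogonal to the subspace.* Fix a Schwartz function $\varphi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For a unit vector $w\perp E$, put
$$\tilde\rho(y)=\int\rho(y-Rtw)\,\varphi(t)\,dt .$$
The Fourier transform of $\rho-\tilde\rho$ vanishes where $|\langle\xi,w\rangle|\le1/R$. Every other $\xi$ lies outside $\Xi$, so there the transform has modulus at most $e^{-n^2}e^{-|\xi|^2/2}$. Fourier inversion gives $\|\rho-\tilde\rho\|_\infty\le e^{-n^2}$.

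The ball of radius $2n^{11}$ has volume $e^{O(n\log n)}$. Outside it, $\rho$ has mass at most $1/n$, and $|\tilde\rho|$ has mass at most $\|\varphi\|_1/n+\int_{|t|>n^4}|\varphi|=O(1/n)$. Hence $\|\rho-\tilde\rho\|_1=O(1/n)$. Shifting $\tilde\rho$ by $hw$ amounts to shifting $\varphi$ by $h/R$. So, uniformly in $w$,
$$\|\rho(\cdot-hw)-\rho\|_1\le\|\varphi'\|_1\,|h|/R+O(1/n).$$

With probability $1-o(1)$ we have $|uZ|\le n^{6.5}=o(R)$. Replacing $Z$ by its orthogonal projection on $E$ therefore changes each conditional law of $uZ+Q$ by $o(1)$ in total variation. Since $Q$ is independent of $Z$, the two laws of the projection are at distance at least $1/2-o(1)$. Let the rows of $V$ be an orthonormal basis of $E$. □

## B Reducing the number of random bits

As in [10, 7], we use Nisan's generator.

**Theorem 11 ([19]).** *Consider programs with $n^{O(1)}$ states that read, once and in order, $n$ blocks of $O(\log n)$ random bits. There is a generator with a seed of $O(\log^2n)$ bits under which the law of the final state of every such program changes by at most $n^{-7}$ in total variation. Each block can be computed from the seed in $O(\log^2n)$ space.*

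A block of $O(\log n)$ bits determines a value in $\{0,\dots,n\}$ whose law is within $n^{-8}$ of the Poisson law with mean $2^{-l}$. With these coefficients, each counter is an integer vector with entries of magnitude at most $n^{c+1}$, so it occupies $O(\log n)$ bits. For a fixed frequency vector, one counter is computed by a program of the kind in Theorem 11. If its coefficients come from the generator, its law is within $2n^{-7}$ of the ideal one.

Each counter receives its own seed. The seeds are the values, at distinct points, of one random polynomial of degree at most three over a binary field of size $2^{O(\log^2n)}$. The counters are then four-wise independent, and only $O(\log^2n)$ random bits are stored. The sketch that supplies $F$ uses $O(\log n)$ further independent bits.

For the analysis, couple each counter with a variable that has exactly the ideal law, using independent auxiliary randomness for each counter. The new variables are still four-wise independent. There are at most $n$ of them, so with probability $1-O(n^{-6})$ they all equal the actual counters.

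Every term of (1) involves at most two counters, so every covariance in Lemma 4 involves at most four. Lemmas 2 and 4 therefore apply to the new variables without change. The total failure probability is at most $0.01+0.1+o(1)<1/4$.
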